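\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\be}{\boldsymbol{\varepsilon}}
\newcommand{\1}{\boldsymbol{1}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\title{\bf Causal Mediation Analysis under Monotone Contagion from a Single Snapshot of a Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mediators such as knowledge spread between connected individuals, so that each is both a cause and an effect of the others. We study binary mediators that spread by an unknown monotone contagion, driven by independent errors and observed only after it stops, under unconfoundedness and overlap. Suppose that each binary treatment acts directly on no mediator but its recipient's, with a positive relative effect that does not fall as more peers become active. We show that the law of the treatments and final mediators then identifies the entire contagion mechanism, on every network, without functional form, activation times or large-support regressors. The natural direct, own-mediated and peer-mediated effects of any expansion of treatment are then identified for an arbitrary outcome function. For bounded-degree networks with independent treatments and contagion along edges, we prove an information inequality that needs no weak dependence. It shows that one snapshot estimates the mechanism at the usual regression rate over any finite class of learners. For bounded outcomes with independent errors, we construct a weighted estimator of the effects. If peer influence has diminishing returns, it is consistent under approximate neighborhood interference and a consistent first stage. If, in addition, the nuisance model is regular and finite-dimensional and the outcome equation has bounded range, it converges at rate $n^{-1/2}$, with finite-sample confidence intervals of that order of length, however strong the contagion. Without diminishing returns, this rate holds outside a small set of baseline activation levels.
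\end{abstract}

\section{Introduction}
Causal mediation analysis asks how much of the effect of a treatment passes through a given intermediate variable. The standard answer is given by the natural direct and indirect effects of Robins and Greenland (1992) and Pearl (2001), whose theory for independent individuals is well developed.

Wu and Xiao (2026) recently carried this theory to a single large network. They let the outcome depend arbitrarily on all treatments and mediators, and adjust for network confounding with graph neural networks (GNNs), following Leung and Loupos (2022). Their inference uses approximate neighborhood interference (Leung, 2022) and weak network dependence (Kojevnikov et al., 2021). Their identification results rest on a structural restriction: given the covariates and the network, a mediator responds only to the individual's own treatment and own error. The mediator therefore cannot spread. Yet the main mediator in their application is insurance knowledge, and the underlying experiment found that this knowledge passes from farmer to farmer (Cai et al., 2015). Contagion is one of the basic mechanisms that a mediation analysis on a network should be able to describe (Ogburn and VanderWeele, 2014).

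Letting the mediator spread raises three difficulties. The first is simultaneity. When mediators cause one another, the regression of one on the others need not be its structural response, a version of the reflection problem of Manski (1993). Standard remedies use linearity (Bramoull\'e et al., 2009), regressors with large support (Tamer, 2003), a parametric likelihood (Krauth, 2006; Graham and Pelican, 2023), or a Markov random field model (Tchetgen Tchetgen et al., 2021). Guarantees for learning diffusion models typically require many independent cascades, with their seeds or activation times (Amin et al., 2014; Narasimhan et al., 2015; Kagan et al., 2024).

The second difficulty is that the mediators of peers respond to treatment and affect both one's own mediator and one's outcome. They are recanting witnesses in the sense of Avin et al. (2005). In cluster trials, own and peer mediation are commonly separated by assuming cross-world independence between individuals, or by varying this dependence in a sensitivity analysis (see Ohnishi et al., 2026). The network model of Kundu and Song (2024) lets a mediator respond to neighbors' treatments, but not to their mediators. The third difficulty is statistical: strong contagion creates long-range dependence, under which even a sample mean can converge arbitrarily slowly.

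We address all three difficulties for monotone contagion of a binary mediator. The key to identification is that the law of the final state is affine in each individual's response function. It can therefore be extrapolated exactly from treatment doses $0$ and $1$ to fictitious larger doses. An observable risk ratio locates the dose at which an individual would surely follow a given set of active peers, and evaluating the extrapolated law at these doses undoes the simultaneity. A binary treatment thus plays the role of a regressor with large support. The cross-world step then uses monotonicity, as Tchetgen Tchetgen and VanderWeele (2014) did for binary recanting witnesses in acyclic models.

For estimation we reverse the usual conditioning. Given the final mediators, the treatments are independent across inactive individuals and connected groups of active ones, at any strength of contagion. We show that the small groups already carry information of order $n$. To estimate the effects, we weight the individuals whose neighborhood is surrounded by inactive individuals. For outcomes of bounded range, the true weights make distant contributions exactly uncorrelated.

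The paper makes three contributions, under the assumptions summarized in the abstract. First, it identifies a nonparametric contagion mechanism and the associated natural effects from cross-sectional data (Theorems \ref{t:mech} and \ref{t:cross}). Second, it shows that one snapshot of one bounded-degree network suffices to learn the mechanism at regression rates, with no mixing condition (Theorems \ref{t:info} and \ref{t:oracle}). Third, it gives error bounds and confidence intervals for the effects from primitive conditions (Theorems \ref{t:effect} and \ref{t:rootn}). The last results do not contain those of Wu and Xiao (2026): our estimator is not doubly robust, and its $n^{-1/2}$ rate requires a finite-dimensional nuisance model and an outcome equation of bounded range.

Section \ref{s:setup} presents the model, the estimands and their identification. Section \ref{s:est} defines the estimators, Section \ref{s:theory} gives their properties, and Section \ref{s:concl} concludes. Appendix \ref{a:direct} lets treatments act directly on the mediators of neighbors, and Appendix \ref{a:proofs} contains all proofs.

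\section{Problem Setup}\label{s:setup}
\subsection{Notation and the Contagious Mediation Model}
The individuals $V=\{1,\dots,n\}$ are joined by an undirected network $\bA$ and have covariates $\bX$. Write $N_i$ for the set of neighbors of $i$, and $\N(i,r)$ for the set of individuals within distance $r$ of $i$. All probabilities are conditional on $(\bX,\bA)$, and all functions may depend arbitrarily on $(n,\bX,\bA)$. Observed network confounding is thus allowed throughout, and we suppress it in the notation.

We observe a treatment $D_i\in\{0,1\}$, a mediator $M_i\in\{0,1\}$ and a real outcome $Y_i$. We call $i$ \emph{active} if $M_i=1$, and identify the mediator vector with the active set $M\subseteq V$. The potential outcome under treatments $\bd$ and active set $S$ is an integrable variable
\[
Y_i(\bd,S)=f_i(\bd,S,\be),
\]
where $f_i$ is unknown and $\be=(\varepsilon_j)_{j\in V}$. An unknown function $g_i(\bd,S,\omega_i)\in\{0,1\}$ states whether $i$ would be active if the other active individuals were $S\setminus\{i\}$. The error $\omega_i$ may have any dimension.

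\begin{assumption}[Monotone contagion and consistency]\label{a:mono}
Each $g_i$ is nondecreasing in $\bd$ and in $S$. The potential active set $M(\bd)$ is the smallest solution of
\begin{equation}\label{e:fix}
S=\{i:g_i(\bd,S,\omega_i)=1\}.
\end{equation}
The observed variables are $M=M(\bD)$ and $Y_i=Y_i(\bD,M)$.
\end{assumption}

The smallest solution is reached by iterating \eqref{e:fix} from the empty set. It is the final state of an irreversible diffusion, and also the minimal equilibrium of a binary game with strategic complements. The model includes the general threshold model of Kempe et al. (2003). Define the \emph{resistance functions}
\[
h_i(\bd,S)=\P\{g_i(\bd,S,\omega_i)=0\},
\]
and call $h=(h_i)_{i\in V}$ the \emph{mechanism}. Every nonincreasing $[0,1]$-valued mechanism is realized by its \emph{threshold model}, in which the $\omega_i$ are independent and uniform on $(0,1)$ and $g_i=\1\{\omega_i>h_i(\bd,S)\}$.

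\begin{assumption}[Independence and overlap]\label{a:ind}
The variables $\bD,\be,\omega_1,\dots,\omega_n$ are mutually independent. Every value of $\bD$ has positive probability, and $c\le h_i\le1-c$ for a constant $c>0$.
\end{assumption}

This excludes unobserved confounding, including unobserved homophily. For identification, the treatments may depend on one another, and so may the outcome errors.

\subsection{Causal Estimands}
Consider an expansion of treatment from $\bd$ to $\bd'\ge\bd$. For $B\subseteq V$, hold the mediators in $B$ at their values in $M(\bd)$, and let the others take the smallest solution of their equations under $\bd'$. Write $\widetilde M_B(\bd,\bd')$ for the resulting active set.

For each $i$ the researcher specifies a law $\Lambda_i$ for an ordered pair $\bd\le\bd'$. Let $\E_i$ denote expectation when the pair is drawn from $\Lambda_i$, independently of the errors. We study means of the form
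\begin{equation}\label{e:theta}
\theta=\frac1n\sum_{i\in V}\E_i\,Y_i(\bd^\circ,M^\circ),
\end{equation}
and write $\theta_0,\theta_1,\theta_2,\theta_3$ for the four cases in which $(\bd^\circ,M^\circ)$ is, respectively,
\[
(\bd,M(\bd)),\qquad(\bd',M(\bd)),\qquad(\bd',\widetilde M_{\{i\}}(\bd,\bd')),\qquad(\bd',M(\bd')).
\]

\textit{Natural effects.}\quad The total effect $\theta_3-\theta_0$ is the sum of the natural direct effect $\theta_1-\theta_0$, the peer-mediated effect $\theta_2-\theta_1$ and the own-mediated effect $\theta_3-\theta_2$. The last is the natural indirect effect through $M_i$, including the consequences of $M_i$ for other mediators.

\textit{Own, spillover and global treatments.}\quad If $\bd$ and $\bd'$ differ only at $i$, these are effects of one's own treatment. Without contagion, and with the other coordinates drawn given an exposure level, they reduce to the own natural effects of Wu and Xiao (2026). If $\bd$ and $\bd'$ differ at the friends of $i$, the own-mediated effect is the part of the spillover that operates by informing $i$. Taking $\bd=\boldsymbol0$ and $\bd'=\1$ decomposes the global treatment effect.

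\subsection{Identification of the Causal Estimands}
For $U\subseteq V$, let $M^U(\bd)$ be the final active set when all individuals outside $U$ are held inactive. Put $\alpha_U(\bd)=\P\{M^U(\bd)=U\}$, with $\alpha_\emptyset=1$. The next lemma is a heterogeneous form of the final-size equations of epidemic theory (Ball, 1986; Picard and Lef\`evre, 1990).

\begin{lemma}\label{l:final}
If the $g_k$ are nondecreasing in $S$ and the $\omega_k$ are independent, then for $S\subseteq U$,
\begin{equation}\label{e:prod}
\P\{M^U(\bd)=S\}=\alpha_S(\bd)\prod_{k\in U\setminus S}h_k(\bd,S).
\end{equation}
Consequently,
\begin{equation}\label{e:rec}
\alpha_U(\bd)=1-\sum_{S\subsetneq U}\alpha_S(\bd)\prod_{k\in U\setminus S}h_k(\bd,S).
\end{equation}
Thus $\alpha_U(\bd)$ is a polynomial in the values $h_k(\bd,T)$ with $k\in U$ and $T\subseteq U\setminus\{k\}$, and is affine in each $h_k$ separately. If all these values are at most $1-c$, then $\alpha_U(\bd)\ge c^{|U|}$.
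\end{lemma}

For a fixed $\bd$, the mechanism has $n2^{n-1}$ values and the law of $M(\bd)$ has only $2^n-1$ free probabilities. We therefore use variation in the treatments.

\begin{assumption}[Action of the treatment]\label{a:treat}
(i) $h_i(\bd,S)=h_i(d_i,S)$, and the relative effect
\[
\beta_i(S)=1-h_i(1,S)/h_i(0,S)
\]
is at least $c$. (ii) $\beta_i(S)$ is nondecreasing in $S$.
\end{assumption}

Under part (i), one's treatment reaches other mediators through one's own mediator. It may still affect every outcome directly. The number $\beta_i(S)$ is the chance that treatment activates an individual who would otherwise resist the peers in $S$. It is observable, since \eqref{e:prod} gives, for $i\notin S$,
\begin{equation}\label{e:ratio}
1-\beta_i(S)=\frac{\P(M=S\mid D_i=1,\bD_{-i})}{\P(M=S\mid D_i=0,\bD_{-i})}.
\end{equation}
Given (i), part (ii) is therefore a testable restriction. It holds whenever $g_i=\1\{a_id_i+b_i(S)\ge\omega_i\}$, where $a_i>0$, $b_i$ is any nondecreasing function, and $\omega_i$ has a log-concave survival function. This covers probit, logit, linear threshold and independent cascade specifications.

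\begin{theorem}\label{t:mech}
Under Assumptions \ref{a:mono}--\ref{a:treat}, the law of $(\bD,M)$ identifies $h$: any model satisfying Assumptions \ref{a:mono}, \ref{a:ind} and \ref{a:treat}(i) with the same law has the same mechanism. If Assumption \ref{a:treat}(ii) is dropped, this remains true for every $h$ outside a Lebesgue null set.
\end{theorem}

The theorem does not use the network. Each individual may respond to all the others, in a different way and with any degree of feedback.

\begin{theorem}\label{t:cross}
Under Assumptions \ref{a:mono} and \ref{a:ind}, for all $\bd\le\bd'$ and $B\subseteq V$, the law of $\widetilde M_B(\bd,\bd')$ equals its law $\P_h$ in the threshold model with mechanism $h$, and
\[
\E\,Y_i\big(\bd',\widetilde M_B(\bd,\bd')\big)=\sum_{S\subseteq V}\P_h\{\widetilde M_B(\bd,\bd')=S\}\,\E(Y_i\mid\bD=\bd',M=S).
\]
Hence $\theta_0,\dots,\theta_3$ are identified whenever $h$ is, in particular under Assumption \ref{a:treat}.
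\end{theorem}

\section{Estimation}\label{s:est}
Identification concerns the joint law of all individuals, from which we observe a single draw. For estimation we add the following condition.

\begin{assumption}[Sparse network and independent treatments]\label{a:sparse}
Every degree is at most $\Delta$, and $h_i(d,S)=h_i(d,S\cap N_i)$. The $D_i$ are independent, with $p_i(d)=\P(D_i=d)\in[c,1-c]$.
\end{assumption}

The nuisance functions are $\zeta=(\zeta_i)_{i\in V}$, where $\zeta_i=(p_i,h_i)$. A candidate $\zeta'$ is \emph{admissible} if all its entries lie in $[c,1-c]$, each $p_i'$ is a law on $\{0,1\}$, and each $h_i'$ is a nonincreasing function of $(d_i,S\cap N_i)$. With $\|\cdot\|$ denoting the largest absolute entry, put
\[
\rho^2(\zeta',\zeta)=\frac1n\sum_i\|\zeta_i'-\zeta_i\|^2,\qquad\rho_\infty(\zeta',\zeta)=\max_i\|\zeta_i'-\zeta_i\|.
\]
We also write $p_U(\bd)=\prod_{k\in U}p_k(d_k)$.

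\subsection{Network Inverse Probability Weighted Estimators}
Comparing \eqref{e:prod} for $U=V$ and $U=V\setminus F$ shows that, for any set $F$ and function $\phi$,
\begin{equation}\label{e:remove}
\E\bigg[\phi(M)\prod_{k\in F}\frac{1-M_k}{h_k(\bD,M)}\ \bigg|\ \bD=\bd\bigg]=\E\,\phi\big(M^{V\setminus F}(\bd)\big).
\end{equation}
Despite the feedback, inverse resistance weighting thus reproduces the intervention that holds $F$ inactive. We use it to cut a neighborhood off from the rest of the network.

Fix a radius $r$, and let $U_i=\N(i,r)$ and $F_i=\N(i,r+1)\setminus U_i$. Let $Q_i$ be the law of $(\bd^\circ_{U_i},M^\circ\cap U_i)$ in \eqref{e:theta}. It is determined by $h$ and $\Lambda_i$, and can be evaluated by simulating the threshold model. Let
\[
P_i(\bd,T)=p_{U_i}(\bd)\,\P\{M^{U_i}(\bd)=T\}\ \ge\ c^{2|U_i|}
\]
be the law of the treatments and mediators of $U_i$ in isolation. Define
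\begin{equation}\label{e:ipw}
\widehat\theta(\zeta)=\frac1n\sum_iw_i(\zeta)Y_i,\qquad
w_i(\zeta)=\frac{Q_i(\bD_{U_i},M\cap U_i)}{P_i(\bD_{U_i},M\cap U_i)}\prod_{k\in F_i}\frac{1-M_k}{h_k(D_k,M)}.
\end{equation}
We estimate $\theta$ by $\widehat\theta(\widehat\zeta)$, with $\widehat\zeta$ defined next, and each effect by a difference of two such estimates. The outcome functions may differ arbitrarily between individuals.

\subsection{Estimators of the Nuisance Functions}
Under Assumption \ref{a:sparse}, $\alpha_S$ is the product of $\alpha_U$ over the connected components $U$ of $S$, and $\alpha_U$ involves only the treatments in $U$. By \eqref{e:prod} and Bayes' rule, the treatments given $M$ are therefore independent across the following \emph{blocks}: the inactive individuals $k$, and the components $U$ of $M$. Their conditional laws are
\begin{equation}\label{e:blocks}
\pi_k(d\mid T)\propto p_k(d)h_k(d,T)\quad\text{with }T=M\cap N_k,\qquad\pi_U(\bd)\propto p_U(\bd)\alpha_U(\bd).
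\end{equation}
We discard the large components and use the criterion
\[
L(\zeta)=L_1(\zeta)L_2(\zeta),\qquad L_1=\prod_{k\in V}p_k(D_k),\qquad
L_2=\prod_{k\notin M}\pi_k(D_k\mid M\cap N_k)\prod_{U}\pi_U(\bD_U),
\]
where $U$ ranges over the components of $M$ with at most $\Delta+1$ members. For fixed $\Delta$, one evaluation takes $O(n)$ operations by \eqref{e:rec}.

Let $\cH$ be any finite set of admissible candidates, which may depend on $(\bX,\bA)$, and let $\widehat\zeta$ maximize $L$ over $\cH$. For example, $\cH$ may consist of the outputs of a GNN with weights on a grid, made admissible by clipping and taking running minima.

\section{Asymptotic Theory}\label{s:theory}
All bounds below hold for every $n$ and every network of maximum degree at most $\Delta$. The positive constants $C$ and $\kappa$ depend only on $(c,\Delta)$, and subscripts indicate further dependence.

\textit{Information in one snapshot.}\quad The main statistical result is a quantitative form of Theorem \ref{t:mech} for a single draw.

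\begin{theorem}\label{t:info}
Under Assumptions \ref{a:mono}--\ref{a:sparse}, every admissible $\zeta'$ satisfies
\[
\E\big[\{L(\zeta')/L(\zeta)\}^{1/4}\big]\le\exp\{-\kappa n\rho^2(\zeta',\zeta)\}.
\]
\end{theorem}

The exponent has the same order as in a regression with $n$ independent observations. No mixing or contraction is assumed, so the inequality also holds at a tipping point of the contagion.

Assumption \ref{a:treat}(ii) cannot simply be deleted here. On a network of disjoint pairs $\{k,l\}$, let $h_k(d,\{l\})=a\{1+h_k(d,\emptyset)\}$ for a small $a>0$. Then $\alpha_{\{k,l\}}=(1-2a)\{1-h_k(d_k,\emptyset)h_l(d_l,\emptyset)\}$, and $L$ does not depend on $a$.

\textit{Convergence rate of the nuisance estimator.}\quad The argument of Barron and Cover (1991) turns Theorem \ref{t:info} into an oracle inequality.

\begin{theorem}\label{t:oracle}
Under Assumptions \ref{a:mono}--\ref{a:sparse},
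\[
\E\rho^2(\widehat\zeta,\zeta)\le C\Big\{\min_{\zeta'\in\cH}\rho^2(\zeta',\zeta)+\frac{\log(1+Z)}n\Big\},\qquad
Z=\sum_{\zeta'\in\cH}e^{-\kappa n\rho^2(\zeta',\zeta)/2}\le|\cH|.
\]
\end{theorem}

For a GNN with $W$ weights of $O(\log n)$ bits each, the bound is of the order of the squared approximation error plus $W\log n/n$. The truth need not belong to $\cH$, and no sample splitting is used.

\textit{Approximate neighborhood interference.}\quad We restrict the outcome equation only at fixed values of the treatments and mediators. The assumption does not limit how far a treatment travels through the mediators.

\begin{assumption}\label{a:ani}
The $\varepsilon_j$ are independent and $|f_i|\le1$. For each $i$ there is a function $f_{i,r}$, with $|f_{i,r}|\le1$ and depending only on the coordinates in $\N(i,r)$, such that $\E|f_i(\bd,S,\be)-f_{i,r}(\bd,S,\be)|\le\gamma_n(r)$ for all $\bd$ and $S$.
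\end{assumption}

\textit{The social multiplier.}\quad Small errors in the mechanism can be amplified in the effects. For real $s$, put $h^{(s)}=\min(1,e^{-s}h)$. When $s>0$, this activates each individual spontaneously with an extra probability $1-e^{-s}$, so $s$ indexes the baseline activation level. Computing under $h^{(s)}$, define
\[
\Gamma(s)=\frac1n\sum_i\E_i\Big[|M(\bd)\cap U_i|+|M(\bd')\cap U_i|+|M^{V\setminus\{i\}}(\bd')\cap U_i|\Big],
\]
and let the \emph{multiplier} be
\[
\chi(h)=\sup_{\eta>0}\frac{\Gamma(\eta)-\Gamma(-\eta)}{2\eta}.
\]
We say that $h$ has \emph{diminishing returns} if each map $S\mapsto1-h_i(d,S)$ is submodular, meaning that an extra active peer adds weakly less when more peers are already active. Independent cascade and linear threshold models have this property at every strength.

\begin{theorem}\label{t:effect}
Let Assumptions \ref{a:mono}--\ref{a:ani} hold, and let $\theta$ be any of $\theta_0,\dots,\theta_3$.

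(i) For every mechanism,
\[
\E|\widehat\theta(\widehat\zeta)-\theta|\le2\gamma_n(r)+C_r\big[n^{-1/2}+\{1+\chi(h)\}\,\E\rho_\infty(\widehat\zeta,\zeta)\big].
\]

(ii) If $h$ has diminishing returns, then $\chi(h)\le C_r$, and for every integer $R\ge1$,
\[
\E|\widehat\theta(\widehat\zeta)-\theta|\le2\gamma_n(r)+C_r(n^{-1/2}+R^{-1})+C_{r,R}\,\E\rho(\widehat\zeta,\zeta).
\]

(iii) For every mechanism and every $K>0$, the set of $s$ for which $e^{-s}h$ takes values in $[c,1-c]$ and $\chi(e^{-s}h)>K$ has Lebesgue measure at most $C_r/K$.
\end{theorem}

Suppose that $h$ has diminishing returns, that $\sup_n\gamma_n(r)\to0$ as $r\to\infty$, and that $\cH$ has vanishing approximation error with $\log|\cH|=o(n)$. Theorems \ref{t:oracle} and \ref{t:effect}(ii) then give consistency when $r$ grows slowly enough. Part (iii) says that, even without diminishing returns, large multipliers occupy a small set of baseline levels, with a bound that is uniform over networks.

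\textit{Root-$n$ estimation and confidence intervals.}\quad For the parametric rate we restrict the nuisance model.

\begin{assumption}\label{a:param}
The truth belongs to a known family $\Theta=\{\zeta(b):b\in\mathcal B\}$ of admissible candidates satisfying Assumption \ref{a:treat}, where $\mathcal B\subset\mathbb R^q$ is bounded. For a constant $J\ge1$ and all $b,b'\in\mathcal B$,
\[
J^{-1}|b-b'|\le\rho(\zeta(b),\zeta(b'))\le\rho_\infty(\zeta(b),\zeta(b'))\le J|b-b'|.
\]
\end{assumption}

For example, individuals may fall into finitely many types, defined by covariates and network position, each containing at least a fixed positive share of the population. Each type may have its own table of resistances, with no functional form imposed.

Take $\cH$ to be the image of a maximal $n^{-1/2}$-separated subset of $\mathcal B$. We build an interval by projection, in the manner of Berger and Boos (1994). Fix $a\in(0,1)$. For $\zeta'\in\Theta$, let $z(\zeta')$ be the $(1-a/2)$-quantile of $\rho(\widehat\zeta,\zeta')$ when $(\bD,M)$ is generated from $\zeta'$, and put
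\[
v(\zeta')=n^{-2}\sum_i|\N(i,2r+2)|\,\E_{\zeta'}[w_i(\zeta')^2].
\]
Both are functions of $\zeta'$ that can be evaluated by simulation. Let $I$ be the smallest interval containing $\widehat\theta(\zeta')\pm\{2v(\zeta')/a\}^{1/2}$ for every $\zeta'\in\Theta$ with $\rho(\widehat\zeta,\zeta')\le z(\zeta')$.

\begin{theorem}\label{t:rootn}
Under Assumptions \ref{a:mono}--\ref{a:param} with $\gamma_n(r)=0$, we have $\P(\theta\in I)\ge1-a$ and
\[
\E|\widehat\theta(\widehat\zeta)-\theta|\le C_{r,q,J}\frac{1+\chi(h)}{\sqrt n},\qquad
\E\,\mathrm{length}(I)\le C_{r,q,J}\frac{1+\chi(h)}{\sqrt{an}}.
\]
Under diminishing returns, both bounds are $O(n^{-1/2})$ uniformly over the networks and mechanisms allowed by these assumptions.
\end{theorem}

\textit{An example without weak dependence.}\quad Take a complete binary tree with $p_i(1)=1/2$. Let $h_i(d,S)=0.01(1-0.01d)$ if the parent of $i$ is active, and $0.99(1-0.01d)$ otherwise. Conditioning on the root being active, instead of inactive, raises the activation probability at depth $m$ by $0.9751^m$. Since the depth is at most $\log_2n$, the standard deviation of $n^{-1}\sum_iM_i$ is at least a constant times $n^{-0.04}$. This mechanism has diminishing returns. Treating its numerical values as unknown common parameters, Theorem \ref{t:rootn} still estimates the natural effects at rate $n^{-1/2}$ whenever Assumption \ref{a:ani} holds with $\gamma_n(r)=0$.

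\section{Conclusion}\label{s:concl}
Natural effects on a network can be identified even when the mediators cause one another. Under monotone contagion, independent errors and Assumption \ref{a:treat}, a binary treatment reveals the whole mechanism from final states alone. On a bounded-degree network with independent treatments, a single snapshot suffices to estimate it without weak dependence.

Several questions remain. Our constants grow at least exponentially with neighborhood size, and we have not assessed numerical performance; using the discarded large components may improve precision considerably. A debiased version of \eqref{e:ipw} might give root-$n$ inference with nonparametric nuisance functions. Finally, our arguments do not cover correlated mediator errors or a contagion that is still in progress when it is measured.

\appendix
\section{Identification with Direct Spillover onto Mediators}\label{a:direct}
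Assumption \ref{a:treat} can be exchanged for a condition on the network, at the price of generic identification. The result separates contagion from the direct influence of neighbors' treatments. Its instruments are friends of friends, as in Bramoull\'e et al. (2009), and its matching condition resembles the half-trek criterion for linear models (Foygel et al., 2012).

\begin{theorem}\label{t:direct}
Under Assumptions \ref{a:mono} and \ref{a:ind}, consider the mechanisms in which each $h_k$ depends only on $\bd_{\N(k,1)}$ and $S\cap N_k$. Suppose that the neighbors of $i$ can be matched along edges to distinct individuals outside $\N(i,1)$. Then, for Lebesgue almost every such mechanism, the law of $(\bD,M)$ identifies $h_i$ within this class.
\end{theorem}

The condition holds for all $i$ if every degree is at least two and there is no cycle of length three or four. Theorem \ref{t:cross} then identifies the natural effects for almost every mechanism.

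\section{Proofs}\label{a:proofs}
We abbreviate $U\setminus\{k\}$ to $U-k$. Primes on $\alpha,\beta,\pi$ and $Q_i$ refer to a second mechanism or candidate.

\subsection{Proof of Lemma \ref{l:final}}
Call $S\subseteq U$ \emph{closed in $U$} if $g_k(\bd,S,\omega_k)=0$ for all $k\in U\setminus S$. The set $M^U(\bd)$ is closed in $U$. If $S$ is closed in $U$, then by monotonicity the iterates defining $M^U(\bd)$ stay in $S$ and coincide with those defining $M^S(\bd)$. Hence
\begin{equation}\label{e:closed}
S\text{ closed in }U\quad\Longrightarrow\quad M^U(\bd)=M^S(\bd)\subseteq S.
\end{equation}
It follows that $M^U(\bd)=S$ if and only if $M^S(\bd)=S$ and $S$ is closed in $U$. The first event depends on the errors in $S$, and the second on those in $U\setminus S$. This gives \eqref{e:prod}, and summing over $S$ gives \eqref{e:rec}. The polynomial and affine properties follow from \eqref{e:rec} by induction. Finally, $M^U(\bd)=U$ whenever $g_k(\bd,\emptyset,\omega_k)=1$ for all $k\in U$, which gives the lower bound. \qed

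\subsection{Local Inversion and Proof of Theorem \ref{t:mech}}
\begin{lemma}\label{l:inv}
Let $h$ and $h'$ be mechanisms with values in $[c,1-c]$ in which $h_k$ and $h_k'$ depend on $\bd$ only through $d_k$. Let $h$ satisfy Assumption \ref{a:treat}. Let $U\ne\emptyset$, $\epsilon\ge0$ and $\lambda>0$, and suppose that, for all $k\in U$ and $d\in\{0,1\}$,
\begin{itemize}
\item[(a)] $|h_k'(d,T)-h_k(d,T)|\le\epsilon$ for every $T\subsetneq U-k$;
\item[(b)] $|\beta_k'(U-k)-\beta_k(U-k)|\le\epsilon$;
\item[(c)] $|\alpha_U'(\bd)-\lambda\alpha_U(\bd)|\le\epsilon$ for every $\bd\in\{0,1\}^U$.
\end{itemize}
Then $|h_k'(d,U-k)-h_k(d,U-k)|=O(\epsilon)$ for all such $k$ and $d$, with a constant depending only on $c$ and $|U|$.
\end{lemma}

\begin{proof}
Extend the resistance functions affinely to real doses by
\[
h_k(t,T)=h_k(0,T)\{1-t\beta_k(T)\},
\]
and likewise for $h'$. Define $\alpha_S(\bt)$ by \eqref{e:rec}. By Lemma \ref{l:final} it is affine in each $t_k$, so it is the multi-affine interpolation of its values at binary doses. Hence (a) and (c) hold on the box $[0,1/c]^U$ with $O(\epsilon)$ in place of $\epsilon$.

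Separate the largest sets in \eqref{e:rec}:
\[
\alpha_U(\bt)=G(\bt)-\sum_{k\in U}\alpha_{U-k}(\bt)\,h_k(t_k,U-k).
\]
Here $G$ and each $\alpha_{U-k}$ are polynomials in the values covered by (a). On the box they therefore differ from their primed versions by $O(\epsilon)$. Put $x_k=h_k'(0,U-k)-h_k(0,U-k)$. Subtracting the display from its primed version, and using (b) and (c), gives
\begin{equation}\label{e:lin}
(\lambda-1)\alpha_U(\bt)+\sum_{k\in U}x_k\,\alpha_{U-k}(\bt)\{1-t_k\beta_k(U-k)\}=O(\epsilon).
\end{equation}

Let $t_k^*=1/\beta_k(U-k)\le1/c$. Suppose that $0\le t_k\le t_k^*$ for all $k$. By Assumption \ref{a:treat}(ii), the function $T\mapsto1-t_k\beta_k(T)$ is nonnegative and nonincreasing on the subsets of $U-k$. Thus $h_k(t_k,\cdot)$ is nonincreasing with values in $[0,1-c]$. The extrapolated functions are therefore the mechanism of an actual threshold model on $U$, and Lemma \ref{l:final} gives
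\[
c^{|U|}\le\alpha_S(\bt)\le1\qquad\text{for all }S\subseteq U.
\]

At $\bt=\bt^*$ the sum in \eqref{e:lin} vanishes, so $\lambda-1=O(\epsilon)$. Now replace the $k$th coordinate of $\bt^*$ by zero. Only the $k$th term of the sum remains, so $x_k=O(\epsilon)$. This is the claim for $d=0$, and (b) gives it for $d=1$.
\end{proof}

\textbf{Proof of Theorem \ref{t:mech}.}\quad Let $h'$ give the same law, decreasing $c$ if necessary. By \eqref{e:ratio}, condition (b) holds with $\epsilon=0$ for every $U$. Set the treatments outside $U$ to zero. By \eqref{e:prod}, $\P(M=U\mid\bD=\bd)$ is then $\alpha_U(\bd)$ times a positive number that does not depend on $\bd_U$. Hence (c) holds with $\epsilon=0$ for some $\lambda>0$. Condition (a) is vacuous when $|U|=1$. Induction on $|U|$ using Lemma \ref{l:inv} gives $h'=h$.

When $\epsilon=0$, Assumption \ref{a:treat}(ii) is needed only to ensure that $\alpha_U(\bt^*)$ and $\alpha_{U-k}(\bt^*)$ are nonzero. These are finitely many rational functions of $h$. None is identically zero, since all are positive under that assumption. Their zeros form a null set. \qed

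\subsection{Proof of Theorem \ref{t:cross}}
Let $U=(V\setminus B)\cup M(\bd)$. The set $M(\bd)$ is closed in both $V$ and $U$ under $\bd$. By \eqref{e:closed} and monotonicity in the treatments, $M(\bd)=M^U(\bd)\subseteq M^U(\bd')$. Thus $M^U(\bd')$ agrees with $M(\bd)$ on $B$ and solves the equations outside $B$ under $\bd'$. Every other such solution is closed in $U$ under $\bd'$, so it contains $M^U(\bd')$. Therefore
\begin{equation}\label{e:nested}
\widetilde M_B(\bd,\bd')=M^U(\bd')\supseteq M(\bd).
\end{equation}

Run the iteration \eqref{e:fix} for $n$ steps under $\bd$, and then for $n$ steps under $\bd'$ without updating $B$. The active sets increase, and by \eqref{e:nested} the last is $\widetilde M_B(\bd,\bd')$. The event that this procedure follows a given increasing sequence of sets is an intersection, over $k$, of events that depend only on $\omega_k$. Each specifies where $g_k$ first equals one along a fixed increasing sequence of arguments, or that it never does. By monotonicity, its probability is a difference of two values of $h_k$, or one minus the first value, or the last value. The law of the trajectory is thus determined by $h$.

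Finally, $\be$ is independent of $(\bD,\omega_1,\dots,\omega_n)$, and $\P(\bD=\bd',M=S)>0$ by Lemma \ref{l:final}. Hence $\E(Y_i\mid\bD=\bd',M=S)=\E f_i(\bd',S,\be)$, and conditioning on $\widetilde M_B(\bd,\bd')$ gives the formula. The mean $\theta_0$ is the case $\bd'=\bd$. \qed

\medskip
The law of the data and the estimands depend on the $g_k$ only through $h$. We therefore work with the threshold model from now on.

\subsection{Proof of Theorem \ref{t:info}}
\textbf{Step 1: Local patterns determine the nuisance functions.} A \emph{pattern at $k$} is one of the following.
\begin{itemize}
\item A pair $(l,T)$ with $l\in\N(k,1)$ and $T\subseteq N_l\cap\N(k,1)$. It \emph{occurs} if $l\notin M$ and $M\cap N_l=T$. Its law is $\pi_l(\cdot\mid T)$.
\item A nonempty connected set $U\subseteq\N(k,1)$. It \emph{occurs} if $U$ is a component of $M$. Its law is $\pi_U$.
\end{itemize}
Each pattern that occurs contributes a factor to $L_2$. Let $e_k$ be the largest value of $\|\pi'-\pi\|$ over the patterns at $k$, and put $\epsilon_k=e_k+\max_{l\in\N(k,1)}\|p_l'-p_l\|$. We claim that
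\begin{equation}\label{e:local}
\|\zeta_k'-\zeta_k\|\le C\epsilon_k.
\end{equation}

Let $U\subseteq\N(k,1)$ be connected. The probabilities in \eqref{e:blocks} are bounded away from zero for these patterns, and
\[
1-\beta_l(T)=\frac{\pi_l(1\mid T)\,p_l(0)}{\pi_l(0\mid T)\,p_l(1)}.
\]
Taking $T=U\cap N_l$ for $l\in U$ gives condition (b) of Lemma \ref{l:inv} with $\epsilon=C\epsilon_k$. Next, $\alpha_U=\nu\pi_U/p_U$ for a normalizing constant $\nu\in(0,1]$, and similarly for $\zeta'$. Thus
\[
\alpha_U'-(\nu'/\nu)\alpha_U=\nu'(\pi_U'/p_U'-\pi_U/p_U),
\]
which gives condition (c) with $\epsilon=C\epsilon_k$.

We now show by induction on $|T|$ that $|h_l'(d,T)-h_l(d,T)|\le C\epsilon_k$ for all $l\in\N(k,1)$ and $T\subseteq\N(k,1)-l$. By locality we may assume $T\subseteq N_l$. Then $U=T\cup\{l\}$ is connected, the induction hypothesis supplies (a), and Lemma \ref{l:inv} applies. There are at most $\Delta+1$ steps, so \eqref{e:local} follows.

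\textbf{Step 2: Enough informative patterns occur.} The use of separated windows here follows the coding method of Besag (1974); see also Comets (1992). For each $k$, choose a pattern attaining $e_k$, and let $S_k$ be its set $T$ or $U$. Define the event
\[
E_k=\{\omega_j>1-c\text{ for }j\in S_k\}\cap\{\omega_j\le c\text{ for }j\in\N(k,2)\setminus S_k\}.
\]
On $E_k$ we have $M\cap\N(k,2)=S_k$, whatever happens elsewhere, so the chosen pattern occurs. Moreover $\P(E_k)\ge c_0=c^{1+\Delta^2}$.

Greedy coloring partitions $V$ into at most $C$ classes whose members are at mutual distance greater than four. Choose a class $V_0$ with $\sum_{k\in V_0}e_k^2\ge C^{-1}\sum_{k\in V}e_k^2$. The events $E_k$, $k\in V_0$, are independent, and their patterns contribute distinct factors to $L_2$.

\textbf{Step 3: Bound the likelihood ratio.} Any two probability vectors satisfy
\[
\sum\sqrt{\pi\pi'}=1-\tfrac12\sum(\sqrt\pi-\sqrt{\pi'})^2\le\exp(-\|\pi'-\pi\|^2/8).
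\]
Conditioning on $M$ and using the independence of the blocks, we obtain
\begin{align*}
\E\sqrt{L_2(\zeta')/L_2(\zeta)}
&\le\E\exp\Big(-\frac18\sum_{k\in V_0}e_k^2\,\1\{\text{the pattern chosen at }k\text{ occurs}\}\Big)\\
&\le\prod_{k\in V_0}\big\{1-\P(E_k)(1-e^{-e_k^2/8})\big\}
\le\exp\Big(-\frac{c_0}{16}\sum_{k\in V_0}e_k^2\Big).
\end{align*}
Independence of the treatments gives $\E\sqrt{L_1(\zeta')/L_1(\zeta)}\le\exp(-\sum_k\|p_k'-p_k\|^2/8)$. By the Cauchy--Schwarz inequality, the expectation in the theorem is at most the geometric mean of these two bounds. Finally, \eqref{e:local} and the degree bound give $n\rho^2(\zeta',\zeta)\le C\sum_k(e_k^2+\|p_k'-p_k\|^2)$. \qed

\subsection{Proof of Theorem \ref{t:oracle}}
Write $\ell(\zeta')=\log\{L(\zeta')/L(\zeta)\}$. Bounding one term by the sum over $\cH$ and using Theorem \ref{t:info},
\[
\E\exp\{\ell(\widehat\zeta)/4+\kappa n\rho^2(\widehat\zeta,\zeta)/2\}\le Z.
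\]
Let $\zeta^*$ minimize $\rho(\cdot,\zeta)$ over $\cH$. Since $\ell(\widehat\zeta)\ge\ell(\zeta^*)$, Jensen's inequality gives
\[
\tfrac12\kappa n\,\E\rho^2(\widehat\zeta,\zeta)\le\log Z-\tfrac14\E\ell(\zeta^*).
\]
The quantity $-\E\ell(\zeta^*)$ is the sum of the Kullback--Leibler divergences between $p_k$ and $p_k^*$, plus the expected sum of the divergences between the laws of the retained blocks. These blocks are disjoint and have at most $\Delta+1$ members. Their laws are bounded away from zero and are Lipschitz in the nuisance functions of their members. Bounding each divergence by the chi-square divergence gives $-\E\ell(\zeta^*)\le Cn\rho^2(\zeta^*,\zeta)$. \qed

\subsection{Proof of Theorem \ref{t:effect}}
\textbf{Step 1: True nuisance functions.} Put $Y_{i,r}=f_{i,r}(\bD,M,\be)$, $\mu_i=\E_if_{i,r}(\bd^\circ,M^\circ,\be)$ and $w_i=w_i(\zeta)$. When $F_i$ is held inactive, the active set in $U_i$ is $M^{U_i}(\bD)$. Applying \eqref{e:remove} with $F=F_i$, conditionally on $(\bD,\be)$, therefore gives
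\[
\E w_i=1,\qquad\E[w_iY_{i,r}]=\sum_{\bd,T}P_i(\bd,T)\frac{Q_i(\bd,T)}{P_i(\bd,T)}\,\E f_{i,r}(\bd,T,\be)=\mu_i.
\]
If $j\notin\N(i,2r+2)$, then $U_i\cup F_i$ and $U_j\cup F_j$ are disjoint. Apply \eqref{e:remove} with $F=F_i\cup F_j$. The two isolated neighborhoods involve disjoint treatments and errors, so $\E[w_iY_{i,r}w_jY_{j,r}]=\mu_i\mu_j$. Bounding each remaining covariance by the average of the two variances, and using $0\le w_i\le C_r$,
\begin{equation}\label{e:var}
\mathrm{Var}\Big(\frac1n\sum_iw_iY_{i,r}\Big)\le\frac1{n^2}\sum_i|\N(i,2r+2)|\,\E w_i^2\le\frac{C_r}n.
\end{equation}
Assumption \ref{a:ani} gives $\E|w_i(Y_i-Y_{i,r})|\le\gamma_n(r)$ and $|\theta-n^{-1}\sum_i\mu_i|\le\gamma_n(r)$. Hence
\begin{equation}\label{e:true}
\E|\widehat\theta(\zeta)-\theta|\le2\gamma_n(r)+C_rn^{-1/2}.
\end{equation}

\textbf{Step 2: Proof of (i).} Apart from $Q_i$, the factors of $w_i$ are bounded Lipschitz functions of $(\zeta_k)_{k\in\N(i,r+1)}$. Thus, for every admissible $\zeta'$ and every data set,
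\begin{equation}\label{e:plug}
|\widehat\theta(\zeta')-\widehat\theta(\zeta)|\le C_r\Big\{\rho(\zeta',\zeta)+\frac1n\sum_i\|Q_i'-Q_i\|\Big\}.
\end{equation}
By \eqref{e:nested}, $\widetilde M_{\{i\}}(\bd,\bd')$ equals $M(\bd')$ if $i\in M(\bd)$, and $M^{V-i}(\bd')$ otherwise. So $M^\circ\cap U_i$ is determined by the three intersections in the definition of $\Gamma$.

Put $\eta=\rho_\infty(\zeta',\zeta)/c$. Both $h$ and $h'$ lie between $h^{(\eta)}$ and $h^{(-\eta)}$. Couple the four threshold models using the same errors and the same $(\bd,\bd')$. Each of the three sets, under $h$ or $h'$, then lies between its versions under $h^{(-\eta)}$ and $h^{(\eta)}$. It follows that
\[
\frac1n\sum_i\|Q_i'-Q_i\|\le\Gamma(\eta)-\Gamma(-\eta)\le2\eta\chi(h),
\]
and hence
\begin{equation}\label{e:lip}
|\widehat\theta(\zeta')-\widehat\theta(\zeta)|\le C_r\{1+\chi(h)\}\rho_\infty(\zeta',\zeta).
\end{equation}
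This bound holds for all $\zeta'$ simultaneously, so it applies to $\widehat\zeta$. With \eqref{e:true}, it proves (i).

\textbf{Step 3: Proof of (ii).} We use the main theorem of Mossel and Roch (2010). It concerns a diffusion started from a seed set $T$, in which $k$ becomes active once $u_k(S)$ reaches an independent uniform threshold. If each $u_k$ is $[0,1]$-valued, nondecreasing and submodular with $u_k(\emptyset)=0$, then the expectation of any nonnegative, nondecreasing, submodular function of the final set is nondecreasing and submodular in $T$.

Fix $\bd$, a set $W\subseteq V$ and $j\in W$, and omit $d_k$ from the notation. Apply that theorem on $W$, with $u_k(S)=1-h_k(S)/h_k(\emptyset)$, to the indicator that $j$ is finally active. Let $\Sigma_W(x)$ be the probability of this event when each $k$ is independently a seed with probability $x_k$. The function $\Sigma_W$ is multi-affine. Its first partial derivatives are nonnegative and its second partial derivatives are nonpositive, because they are averages of the corresponding differences of a nondecreasing submodular function.

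For $s\ge-c$ we have $h^{(s)}=e^{-s}h$. This is the mechanism of the seeded diffusion with $x_k(s)=1-e^{-s}h_k(\emptyset)$. By Lemma \ref{l:final}, the probability that $j\in M^W(\bd)$ under $h^{(s)}$ is $H(s)=\Sigma_W(x(s))$. Each $x_k(s)$ is increasing and concave, so the chain rule shows that $H$ is concave on $[-c,\infty)$. As $0\le H\le1$, its slope is at most $2/c$ on $[-c/2,\infty)$. The difference quotient of this probability over $[-\eta,\eta]$ is therefore at most $2/c$ for $\eta\le c/2$, and trivially also for larger $\eta$. Summing gives $\chi(h)\le6c^{-1}\max_i|U_i|$.

For the second bound, let $W_R=W\cap\N(j,R)$, $\Sigma=\Sigma_{W_R}$ and $x=x(0)$, so that $x_k\ge c$. The function $\Sigma$ is concave along nonnegative directions. Hence
\[
\sum_kx_k\,\partial_k\Sigma(x)\le\Sigma(x)-\Sigma(0)\le1.
\]
There is thus an $m\in\{1,\dots,R\}$ for which the members of $W_R$ at distance $m$ from $j$ satisfy $\sum\partial_k\Sigma(x)\le1/(cR)$. Let $M^-=M^{W_R}(\bd)$, and let $M^+$ be the final set in $W_R$ when these members are forced to be active, both under $h$. Concavity gives $\P(j\in M^+\setminus M^-)\le1/(cR)$.

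Couple the threshold models for $h$ and $h'$ as in Step 2. Their response functions at $\bd$ agree throughout $W_R$, except with probability at most $2^\Delta\sum_{k\in\N(j,R)}\|\zeta_k'-\zeta_k\|$. When they agree, the status of $j$ in $M^W(\bd)$ under either mechanism lies between its statuses in $M^-$ and $M^+$. The lower comparison is monotonicity in $W$. The upper one follows from \eqref{e:closed}, because $M^+\cup\{W\setminus\N(j,m)\}$ is closed in $W$. Taking a union bound over $j\in U_i$ and the three sets in $\Gamma$, and averaging over $i$, gives
\[
\frac1n\sum_i\|Q_i'-Q_i\|\le C_rR^{-1}+C_{r,R}\,\rho(\zeta',\zeta).
\]
Together with \eqref{e:true} and \eqref{e:plug}, this proves (ii).

\textbf{Step 4: Proof of (iii).} The function $\Gamma$ is continuous and nondecreasing, so it defines a measure $d\Gamma$ of total mass at most $3\max_i|U_i|$. Since $(e^{-s}h)^{(\eta)}=h^{(s+\eta)}$,
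\[
\chi(e^{-s}h)=\sup_{\eta>0}\frac{\Gamma(s+\eta)-\Gamma(s-\eta)}{2\eta}.
\]
This is the Hardy--Littlewood maximal function of $d\Gamma$. By the weak-type maximal inequality, the set where it exceeds $K$ has Lebesgue measure at most $3/K$ times the total mass. \qed

\subsection{Proof of Theorem \ref{t:rootn}}
Here constants may also depend on $(r,q,J)$. By maximality of the grid, $\min_{\zeta'\in\cH}\rho^2(\zeta',\zeta)\le J^2/n$. A volume comparison shows that at most $(2m+1)^q$ grid points lie within distance $mn^{-1/2}$ of the true parameter. Thus
\[
Z\le\sum_{m\ge1}(2m+1)^q\exp\{-\kappa(m-1)^2/(2J^2)\}\le C.
\]
Theorem \ref{t:oracle} gives $\E\rho^2(\widehat\zeta,\zeta)\le C/n$, uniformly over $\Theta$. Since $\rho_\infty\le J^2\rho$ on $\Theta$, the error bound follows from Theorem \ref{t:effect}(i).

The true $\zeta$ satisfies $\rho(\widehat\zeta,\zeta)\le z(\zeta)$ with probability at least $1-a/2$. When $\gamma_n(r)=0$, the estimator $\widehat\theta(\zeta)$ is unbiased, with variance at most $v(\zeta)$ by \eqref{e:var}. Chebyshev's inequality and a union bound give the coverage.

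For the length, Markov's inequality gives $z(\zeta')\le C(an)^{-1/2}$ for all $\zeta'\in\Theta$, and $v(\zeta')\le C/n$. Every $\zeta'$ used in $I$ therefore has $\rho_\infty(\zeta',\zeta)\le J^2\{\rho(\widehat\zeta,\zeta)+C(an)^{-1/2}\}$. Apply \eqref{e:lip} and take expectations. The last assertion follows from Theorem \ref{t:effect}(ii). \qed

\subsection{Proof of Theorem \ref{t:direct}}
Let $h'$ be another mechanism in the class with the same law. Identity \eqref{e:remove} uses only Lemma \ref{l:final}. With $F=\{i\}$ and $\phi=1$, it gives $\E[(1-M_i)/h_i'(\bD,M)\mid\bD=\bd]=1$. Applying \eqref{e:remove} under $h$ with $\phi=h_i/h_i'$ rewrites this as
\[
\sum_{T\subseteq N_i}\P\{M^{V-i}(\bd)\cap N_i=T\}\Big\{\frac{h_i(\bd,T)}{h_i'(\bd,T)}-1\Big\}=0\qquad\text{for all }\bd.
\]
Fix the treatments in $\N(i,1)$, vary those of the matched individuals, and set all others to zero. The second factor in each summand does not change, so we obtain a square linear system of size $2^{|N_i|}$. By Lemma \ref{l:final}, its determinant is a polynomial in $h$. This polynomial is not identically zero: if each neighbor of $i$ is active exactly when its matched partner is treated, the matrix is a permutation matrix. Outside a null set, the determinant is therefore nonzero for all of the finitely many choices of $\bd_{\N(i,1)}$, and then $h_i'=h_i$. \qed

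\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Amin, K., Heidari, H. and Kearns, M. (2014). Learning from contagion (without timestamps). \emph{International Conference on Machine Learning}.
\item Avin, C., Shpitser, I. and Pearl, J. (2005). Identifiability of path-specific effects. \emph{International Joint Conference on Artificial Intelligence}, 357--363.
\item Ball, F. (1986). A unified approach to the distribution of total size and total area under the trajectory of infectives in epidemic models. \emph{Advances in Applied Probability} 18, 289--310.
\item Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. \emph{IEEE Transactions on Information Theory} 37, 1034--1054.
\item Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. \emph{Journal of the American Statistical Association} 89, 1012--1016.
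\item Besag, J. (1974). Spatial interaction and the statistical analysis of lattice systems. \emph{Journal of the Royal Statistical Society B} 36, 192--236.
\item Bramoull\'e, Y., Djebbari, H. and Fortin, B. (2009). Identification of peer effects through social networks. \emph{Journal of Econometrics} 150, 41--55.
\item Cai, J., de Janvry, A. and Sadoulet, E. (2015). Social networks and the decision to insure. \emph{American Economic Journal: Applied Economics} 7(2), 81--108.
\item Comets, F. (1992). On consistency of a class of estimators for exponential families of Markov random fields on the lattice. \emph{Annals of Statistics} 20, 455--468.
\item Foygel, R., Draisma, J. and Drton, M. (2012). Half-trek criterion for generic identifiability of linear structural equation models. \emph{Annals of Statistics} 40, 1682--1713.
\item Graham, B. S. and Pelican, A. (2023). Scenario sampling for large supermodular games. arXiv:2307.11857.
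\item Kagan, A., Levina, E. and Zhu, J. (2024). Flexible modeling of information diffusion on networks with statistical guarantees. arXiv:2411.09100.
\item Kempe, D., Kleinberg, J. and Tardos, \'E. (2003). Maximizing the spread of influence through a social network. \emph{ACM SIGKDD}, 137--146.
\item Kojevnikov, D., Marmer, V. and Song, K. (2021). Limit theorems for network dependent random variables. \emph{Journal of Econometrics} 222, 882--908.
\item Krauth, B. V. (2006). Simulation-based estimation of peer effects. \emph{Journal of Econometrics} 133, 243--271.
\item Kundu, R. and Song, P. X. K. (2024). Network structural equation models for causal mediation and spillover effects. arXiv:2412.05397.
\item Leung, M. P. (2022). Causal inference under approximate neighborhood interference. \emph{Econometrica} 90, 267--293.
\item Leung, M. P. and Loupos, P. (2022). Graph neural networks for causal inference under network confounding. arXiv:2211.07823.
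\item Manski, C. F. (1993). Identification of endogenous social effects: The reflection problem. \emph{Review of Economic Studies} 60, 531--542.
\item Mossel, E. and Roch, S. (2010). Submodularity of influence in social networks: From local to global. \emph{SIAM Journal on Computing} 39, 2176--2188.
\item Narasimhan, H., Parkes, D. C. and Singer, Y. (2015). Learnability of influence in networks. \emph{Advances in Neural Information Processing Systems} 28.
\item Ogburn, E. L. and VanderWeele, T. J. (2014). Causal diagrams for interference. \emph{Statistical Science} 29, 559--578.
\item Ohnishi, Y., Daniels, M. J. and Li, F. (2026). Causal sensitivity analyses for indirect and spillover mediation effects in cluster-randomized trials: Application to a pragmatic trial on chronic pain management. arXiv:2610.35884.
\item Pearl, J. (2001). Direct and indirect effects. \emph{Uncertainty in Artificial Intelligence}, 411--420.
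\item Picard, P. and Lef\`evre, C. (1990). A unified analysis of the final size and severity distribution in collective Reed--Frost epidemic processes. \emph{Advances in Applied Probability} 22, 269--294.
\item Robins, J. M. and Greenland, S. (1992). Identifiability and exchangeability for direct and indirect effects. \emph{Epidemiology} 3, 143--155.
\item Tamer, E. (2003). Incomplete simultaneous discrete response model with multiple equilibria. \emph{Review of Economic Studies} 70, 147--165.
\item Tchetgen Tchetgen, E. J., Fulcher, I. R. and Shpitser, I. (2021). Auto-g-computation of causal effects on a network. \emph{Journal of the American Statistical Association} 116, 833--844.
\item Tchetgen Tchetgen, E. J. and VanderWeele, T. J. (2014). Identification of natural direct effects when a confounder of the mediator is directly affected by exposure. \emph{Epidemiology} 25, 282--291.
\item Wu, P. and Xiao, Z. (2026). Causal mediation analysis for network data with graph neural network. arXiv:2608.13274.
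\end{list}

\end{document}
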